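\documentclass{article}
\usepackage[a4paper, total={6in, 8.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Kin}{\mathcal{K}_{\mathrm{in}}}
\newcommand{\Kout}{\mathcal{K}_{\mathrm{out}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ain}{\mathcal{A}_{\mathrm{in}}}
\newcommand{\Aout}{\mathcal{A}_{\mathrm{out}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\grp}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Regret Bounds for Projection-free Online Convex Optimization with Both Linear Optimization and Separation Oracles}
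\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber and Kretzu gave two projection-free methods for online convex optimization. Over $T$ rounds, one has adaptive regret $O(T^{3/4})$ with $O(T)$ calls to a linear optimization oracle (LOO). The other has adaptive regret $O(\kappa\sqrt T)$ with $O(T)$ calls to a separation oracle (SO), where $\kappa$ is the ratio of the outer and inner radii of the feasible set. We determine how much is gained by having \emph{both} oracles. With $Q_L$ calls to the LOO and $Q_S$ calls to the SO, the dimension-free minimax regret is
\[
\Theta\Big(\sqrt T+T\min\big\{1,\;Q_L^{-1/4},\;\kappa Q_S^{-1/2}\big\}\Big),
\]
so the better of the two methods, suitably tuned, is optimal for every pair of budgets. The lower bound holds for randomized algorithms and oblivious linear losses, even on norm balls with exact subgradients of both the norm and its dual. For strongly convex losses the rate is $\Theta(\log T+T\min\{1,Q_L^{-1/3},\kappa^2/Q_S\})$. Our main tool is a sandwich lemma, which combines a body that is hard for one oracle and a body that is hard for the other into a single body that is hard for both.

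There is one exception. If only $t$ calls may be made by round $t$, then for strongly convex losses the two oracles together can beat each one alone by a factor of order $\log T/\log\log T$.
\end{abstract}

\section{Introduction}

This paper is about the limits of projection-free methods for online convex optimization (OCO). Such methods reach the feasible set through an oracle that is cheaper than Euclidean projection, and two oracles are in common use. A \emph{linear optimization oracle} (LOO) maximizes a given linear function over the set. A \emph{separation oracle} (SO) either confirms that a given point is feasible or separates it from the set by a hyperplane.

We first fix the setting. The feasible set $\K\subset\reals^n$ is convex and compact, with $\kappa^{-1}\B\subseteq\K\subseteq\B$, where $\B$ is the Euclidean unit ball. In round $t=1,\dots,T$ the algorithm plays $x_t\in\K$ and is then shown a convex $1$-Lipschitz loss $f_t$. Its regret is
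\[
\sum_{t=1}^T f_t(x_t)-\min_{x\in\K}\sum_{t=1}^T f_t(x),
\]
and its \emph{adaptive regret} \cite{HS09} is the largest regret over any interval of rounds.

Garber and Kretzu \cite{GK22} showed that the projections in online gradient descent \cite{Z03} can be replaced by \emph{infeasible projections}, which either oracle can compute. With $O(T)$ calls they obtained adaptive regret $O(T^{3/4})$ from the LOO, matching the static bound of \cite{HK12}, and $O(\kappa\sqrt T)$ from the SO. Neither bound depends on the dimension. They also pointed out that the oracles complement each other. For the nuclear norm ball the LOO needs one singular vector pair and the SO needs a full decomposition, while for the spectral norm ball the costs are reversed. In such examples both oracles are available, at different prices.

Each bound is optimal when its oracle is the only one. For the LOO this was proved recently in \cite{Sinha26,Agg26,WGKT26}. For the SO it can be derived, with a single fixed linear loss, from the classical construction for nonsmooth optimization \cite{NY83}. This leaves the following question.
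\begin{center}
\emph{Can an algorithm with both oracles do better than\\ the best algorithm that uses only one of them?}
\end{center}

\paragraph*{Why the two lower bounds do not combine:} Each oracle removes the usual obstacle for the other. An algorithm with only an LOO cannot certify a point outside the convex hull of the inner ball and the answers it has received, but one SO call certifies any feasible point. A fixed linear loss is hard for the SO, but one LOO call minimizes it.

The natural hard bodies fail as well. To make the SO uninformative, one intersects $\B$ with a polyhedron. Linear optimization over this intersection, when the ball constraint is binding, returns the exact Euclidean projection of a multiple of the query onto the polyhedron. To make the LOO uninformative, one takes the convex hull of $\kappa^{-1}\B$ and a polytope. By polarity, the supporting hyperplanes of this hull reveal exact projections too.

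We do not write down a hard body explicitly. We construct one body of each kind, one inside the other, and prove that some body between them is uninformative for both oracles.

\paragraph*{Contributions:} Our results are the following (see also Tables \ref{tab:summary} and \ref{tab:compare}). Throughout, $\kappa\ge4$.
\begin{enumerate}
\item We prove a lower bound for algorithms with $Q_L$ calls to the LOO and $Q_S$ calls to the SO (Theorem \ref{thm:lower}). For small $\eps$, regret $O(\eps T)$ on convex losses requires
\[
\eps^2Q_L+\kappa^{-2}Q_S=\Omega(\eps^{-2}).
\]
Thus one of the two budgets must be large enough, up to a constant, to do the job alone. The bound holds for randomized algorithms, for budgets in expectation, and for oblivious linear losses.
\item The same theorem covers strongly convex losses. In both cases, single-oracle algorithms in the style of \cite{GK22} match it for all budgets (Theorem \ref{thm:upper} and Corollary \ref{cor:minimax}). In particular, the optimal regret for strongly convex losses with $T\ge\kappa^2$ calls to the SO is $\Theta(\kappa^2+\log T)$.
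\item We call an algorithm \emph{paced} if it makes at most $t$ calls before its $t$-th play. For paced algorithms and strongly convex losses we find the optimal regret with each oracle and with both (Theorem \ref{thm:paced}). Here the combination does help, by an unbounded factor.
\end{enumerate}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
Losses & Budget & LOO only & SO only & Both\\\hline
convex & $T$ calls & $T^{3/4}$ & $\kappa\sqrt T$ & $\min\{T^{3/4},\kappa\sqrt T\}$\\\hline
strongly convex & $T$ calls & $T^{2/3}$ & $\kappa^2+\ln T$ & $\min\{T^{2/3},\kappa^2\}+\ln T$\\\hline
strongly convex & paced & $T^{2/3}$ & $\kappa^2\ln(1+T/\kappa^2)$ & $\kappa^2\ln(1+T/\kappa^3)$\\\hline
\end{tabular}
\caption{Dimension-free minimax regret, up to constant factors. The first two rows assume $T\ge\kappa^2$ and the last assumes $T\ge\kappa^3$.}\label{tab:summary}
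\end{table}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
Reference & Oracles & Budget & Lower bound\\\hline
\cite{Sinha26} & LOO & $O(1)$ per round & $T^{3/4}$\\\hline
\cite{WGKT26} & LOO & $m$ per round & $T^{3/4}m^{-1/4}$\\\hline
\cite{Agg26} & LOO & $Q_L$ in total & $T(1+Q_L)^{-1/4}$\\\hline
This work & LOO and SO & $Q_L,Q_S$ in total & $T\min\{1,Q_L^{-1/4},\kappa Q_S^{-1/2}\}$\\\hline
\end{tabular}
\caption{Lower bounds for convex losses.}\label{tab:compare}
\end{table}

The closest earlier results concern the LOO alone. Sinha \cite{Sinha26} treats deterministic algorithms and linear losses, and Weibel, Gaillard, Koolen and Taylor \cite{WGKT26} determine the dependence on a per-round budget. Aggarwal \cite{Agg26} treats randomized algorithms and total budgets for Lipschitz losses, in the worst case over inner balls, and has a separate bound for smooth losses. With $Q_S=0$, our theorem gives the full rate for randomized algorithms on linear losses and with $\kappa=4$. Hence the faster rates of perturbation methods for linear and smooth losses \cite{KV05,HM20} cannot be made dimension-free.

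We use several standard ideas. Instances that reveal one new direction per query, and small offsets that make this behavior robust, go back to \cite{NY83,N94}. Random rotations are used against randomized algorithms in \cite{WS16,CDHS20}. Vertices with fresh orthogonal components underlie the lower bounds for Frank--Wolfe methods \cite{J13,L13}. Our main new ingredients are the sandwich lemma (Lemma \ref{lem:sandwich}) and the pair of bodies to which we apply it (Lemma \ref{lem:body}).

Two qualifications apply. First, the dimension of our instances is polynomial in $\kappa/\eps$. Some such condition is necessary, since Mhammedi \cite{M25} obtains regret $\tilde O(\sqrt{nT}+\kappa n)$ with an SO. Second, when a query has several correct answers, the instance specifies which one is returned, as the usual definitions of the oracles permit.

\section{Preliminaries}

\subsection{Additional notation, assumptions and definitions}

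For a nonempty compact set $X$ we write $h_X(q)=\max_{x\in X}\ip qx$ and $X^\circ=\{q:h_X(q)\le1\}$. A \emph{body} is a compact convex set with nonempty interior that is symmetric about the origin. Every body satisfies $\K^{\circ\circ}=\K$.

In the lower bounds we replace the SO by a stronger oracle. On input $x$, the \emph{polar oracle} returns a maximizer $y$ of $\ip x\cdot$ over $\K^\circ$. It implements an SO: $x\in\K$ if $\ip xy\le1$, and otherwise $\ip y{x-z}>0$ for all $z\in\K$. When $\K$ is the unit ball of a norm, the polar oracle returns a subgradient of the norm, and the LOO returns a subgradient of the dual norm. Our algorithms need only an ordinary SO.

Fix $\alpha\in[0,1/4]$. A loss is \emph{admissible} if it is $\alpha$-strongly convex and its subgradients on $\B$ have norm at most $1$. The case $\alpha=0$ is that of convex losses. For outer radius $R$ and Lipschitz constant $G$, replace $\alpha$ by $\alpha R/G$ and multiply the regret by $GR$.

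An \emph{instance} consists of the set $\K$, oracles that are fixed functions of the query, and a fixed sequence of admissible losses. An algorithm knows $n,T,\kappa,\alpha$, may be randomized, and has unlimited time and memory. It must play feasible points almost surely. It has \emph{budget} $(Q_L,Q_S)$ if on every instance it makes, in expectation, at most $Q_L$ calls to the LOO and at most $Q_S$ calls to the other oracle.

\subsection{Basic tools for lower bounds}

\subsubsection{Levels and round sets}

Fix an integer $N\ge1$, a number $\tau\in(0,1)$, and orthonormal vectors $e,p_1,w_1,\dots,p_N,w_N\in\reals^n$, where
\begin{equation}\label{eq:dim}
n\ge 2N+1+2\tau^{-2}\ln\big(4N(N+1)\big).
\end{equation}
For $0\le j\le N$, let $P_j$ be the orthogonal projection onto the span of $e,p_1,w_1,\dots,p_j,w_j$. Set $P_j=P_N$ for $j>N$. The \emph{level} $\ell(v)$ of a vector $v=P_Nv$ is the least $j\ge0$ with $P_jv=v$. Let $\grp_j$ be the group of orthogonal maps that fix the range of $P_j$ pointwise.

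An algorithm that has seen only the first $j$ levels will produce vectors that are almost orthogonal to the later ones. Accordingly, for $j\ge0$ let $\cone_j$ be the set of all $x$ such that
\begin{equation}\label{eq:cone}
\|P_ix-P_{i-1}x\|\le\tau\|x-P_{i-1}x\|
\end{equation}
for every $i$ with $j<i\le N$. Set $\cone_j=\{0\}$ for $j<0$. These sets are closed symmetric cones, in general not convex. They increase with $j$, and $\cone_j=\reals^n$ for $j\ge N$. For $j\ge0$, whether $x\in\cone_j$ depends only on $x-P_jx$, and
\begin{equation}\label{eq:small}
\|P_Nx-P_jx\|\le\tau\sqrt N\,\|x\|\qquad\text{for all }x\in\cone_j.
\end{equation}

\begin{definition}
Let $k\ge0$. Write $x\sim_kx'$ if $P_kx=P_kx'$ and $\|x\|=\|x'\|$, or equivalently if $x'=Vx$ for some $V\in\grp_k$. A nonempty compact set $X\subseteq\cone_k$ is \emph{$k$-round} if $x\in X$, $x'\in\cone_k$ and $x'\sim_kx$ imply $x'\in X$.
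\end{definition}

A single vector of level at most $k$ forms a $k$-round set. So does $r\B\cap\cone_k$, and so does any finite union of $k$-round sets. The next two observations are proved in the appendix.

\begin{observation}\label{obs:nested}
Let $j\le k$ and $k\ge0$. If $x\in\cone_j$, $x'\in\cone_k$ and $x'\sim_kx$, then $x'\in\cone_j$. In particular, for $0\le j\le k$ every $j$-round set is $k$-round.
\end{observation}

\begin{observation}\label{obs:answer}
For every $k$-round set $X$ there is a Borel map $\Phi:\reals^n\to\reals^n$ that commutes with every element of $\grp_k$ and satisfies $\Phi(q)\in\conv X$ and $\ip q{\Phi(q)}=h_X(q)$ for all $q\in\cone_k$. In particular, $h_X(q)=h_X(q')$ whenever $q,q'\in\cone_k$ and $q\sim_kq'$.
\end{observation}

\subsubsection{Bodies with bounded stride}

The following definition says that linear optimization over a body reveals at most $a$ new levels per call.

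\begin{definition}\label{def:stride}
Let $a\ge1$ be an integer. A body $Z$ has \emph{stride} $a$ if for every $j\ge0$ it contains a $(j+a)$-round set $Z^{(j)}$ such that $h_{Z^{(j)}}=h_Z$ on $\cone_j$.
\end{definition}

\begin{lemma}\label{lem:hull}
Let $\A$ be a finite symmetric set of vectors in the range of $P_N$, each of norm at most $D$. Let $r,\beta>0$ satisfy $2D\tau\sqrt N\le\beta r$. Suppose that for all $j\ge0$ and all $v\in\A$ with $\ell(v)>j+a$,
\begin{equation}\label{eq:chain}
P_jv\in P_j\conv\{v'\in\A:\ell(v')\le j+a\}.
\end{equation}
Then $Z(\A,r):=\conv\big(r\B\cup\{(1+\beta)^{-\ell(v)}v:v\in\A\}\big)$ has stride $a$.
\end{lemma}

\begin{proof}
Let $Z^{(j)}$ consist of $r\B\cap\cone_{j+a}$ and the points $(1+\beta)^{-\ell(v)}v$ with $\ell(v)\le j+a$. This set is $(j+a)$-round. Fix $q\in\cone_j$ and put $h=h_{Z^{(j)}}(q)$, so that $h\ge r\|q\|$. Let $v\in\A$ have level $k>j+a$, and take $v'$ in the convex hull in \eqref{eq:chain} with $P_jv'=P_jv$. By \eqref{eq:small},
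\[
\ip qv\le\ip q{v'}+2D\tau\sqrt N\|q\|\le(1+\beta)^{k-1}h+\beta h\le(1+\beta)^kh.
\]
So no generator of $Z(\A,r)$ has inner product greater than $h$ with $q$.
\end{proof}

\subsubsection{Keeping a randomized algorithm behind the losses}

An algorithm with a total budget may spend many calls at once, at random times. The next lemma shows that a deterministic sequence of losses can still keep up with it.

\begin{lemma}\label{lem:frontier}
Let $\K$ be a body with $\kappa^{-1}\B\subseteq\K\subseteq\B$, such that $\K$ has stride $a$ and $\K^\circ$ has stride $b$. Charge $a$ for each LOO call and $b$ for each polar call. Consider an algorithm whose expected charge before its $t$-th play is at most $B_t$ on every instance, where $B_1\le\dots\le B_T$. For $0\le j\le4B_T$, let $\phi_j$ be an admissible loss that is invariant under $\grp_j$.

Then there are oracles for the sets $U\K$, with $U$ orthogonal, and deterministic integers $0\le F_t\le4B_t$, with the following property. If $U$ is uniformly random and the algorithm is run on $U\K$ with the losses $f_t(x)=\phi_{F_t}(U^\top x)$, then
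\[
\Pr\big(U^\top x_t\in\cone_{F_t}\big)\ge1/2\qquad\text{for every }t.
\]
\end{lemma}

\begin{proof}
\emph{The oracles.} For $J\ge0$, let $j_J(q)$ be the largest $i\le\min\{J,N\}$ at which $q$ violates \eqref{eq:cone}, or $0$ if there is none. The function $j_J$ is invariant under $\grp_J$. Also $q\in\cone_{j_N(q)}$, and $j_J(q)=j_N(q)$ when $q\in\cone_J$.

Let $\Phi_j$ be the map of Observation \ref{obs:answer} for the set $\K^{(j)}$. The LOO of $U\K$ answers a query $q$ with $U\Phi_j(U^\top q)$, where $j=j_N(U^\top q)$. This answer is correct by Definition \ref{def:stride}. Define the polar oracle from $\K^\circ$ in the same way.

\emph{A counter.} Fix any deterministic indices $F_1,\dots,F_T$. Let $J$ be a counter that starts at $0$, grows by the charge of each call once that call is answered, and is replaced by $\max\{J,F_t\}$ when $f_t$ is revealed. Let $J_t$ be its value when $x_t$ is played. We claim that
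\begin{equation}\label{eq:blind}
\Pr\big(U^\top x_t\notin\cone_{J_t}\big)\le1/4.
\end{equation}

Fix the coins of the algorithm. Consider a simulated run in which the oracles use $j_J$, with the current value of $J$, in place of $j_N$. (Define the algorithm arbitrarily on transcripts that no instance produces.) A simulated LOO answer is unchanged when $U$ is replaced by $UV$ with $V\in\grp_{J+a}$. The same holds for a polar answer with $V\in\grp_{J+b}$, and for the function $f_t$ with $V\in\grp_{F_t}$. By induction, the whole simulated run, up to any moment at which the counter equals $k$, is unchanged by $U\mapsto UV$ for $V\in\grp_k$.

Let $y$ be the $s$-th query of the simulated run, or its $t$-th play. Let $\mathcal E_k$ be the event that $y$ is issued while the counter equals $k$. Take $V$ uniform in $\grp_k$ and independent of $U$. Since $UV$ has the same law as $U$,
\[
\Pr\big(\mathcal E_k,\ U^\top y\notin\cone_k\big)=\Pr\big(\mathcal E_k,\ V^\top U^\top y\notin\cone_k\big).
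\]
Condition on $U$ and put $x=V^\top U^\top y$. For $k<i\le N$, the law of $x-P_{i-1}x$ is rotation invariant in a space of dimension $d=n-2i+1$. The projection of a uniform unit vector of $\reals^d$ onto a fixed plane has norm greater than $\tau$ with probability $(1-\tau^2)^{(d-2)/2}$. By \eqref{eq:dim}, this is at most $1/(4N(N+1))$. Summing over $i$ and over the disjoint events $\mathcal E_k$, we find that $U^\top y$ lies outside the current cone $\cone_J$ with probability at most $1/(4(N+1))$.

After $N$ calls we have $\cone_J=\reals^n$. Take a union bound over the first $N$ queries and the $t$-th play. With probability at least $3/4$, every query and the $t$-th play lie in the current cone after multiplication by $U^\top$. In that case the simulated run is the real run. This proves \eqref{eq:blind}.

\emph{The indices.} Put $F_0=J_0=0$. The law of $J_t$ depends only on $F_1,\dots,F_{t-1}$. Given these, let $F_t$ be the least integer $F\ge F_{t-1}$ with $\Pr(J_t>F)\le1/4$. Let $\Delta_t$ be the charge incurred between the revelation of $f_{t-1}$ and the play $x_t$. Then $J_t-F_{t-1}=(J_{t-1}-F_{t-1})_++\Delta_t$, and so
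\begin{align*}
\E(J_t-F_t)_+&=\E(J_t-F_{t-1})_+-\sum_{F=F_{t-1}}^{F_t-1}\Pr(J_t>F)\\
&\le\E(J_{t-1}-F_{t-1})_++\E\Delta_t-\tfrac14(F_t-F_{t-1}).
\end{align*}
Summing gives $F_t\le4\sum_{s\le t}\E\Delta_s\le4B_t$. Here we apply the budget to the sequence completed with copies of $\phi_0$, which does not affect the calls made before $x_t$. Thus $\phi_{F_t}$ is defined and the induction continues. Finally, $\Pr(J_t>F_t)\le1/4$ and \eqref{eq:blind} give the lemma.
\end{proof}

\section{Lower Bounds via a Sandwich of Two Bodies}

To use Lemma \ref{lem:frontier} we need a body that has small stride and whose polar has small stride. Lemma \ref{lem:hull} provides one of these properties at a time.

\subsection{One body that is hard for both oracles}

\begin{lemma}[Sandwich lemma]\label{lem:sandwich}
Let $\Kin\subseteq\Kout$ be bodies. Suppose that $\Kin$ has stride $a$ and $\Kout^\circ$ has stride $b$. Then there is a body $\K$ with $\Kin\subseteq\K\subseteq\Kout$ such that $\K$ has stride $a$ and $\K^\circ$ has stride $b$.
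\end{lemma}

\begin{proof}
We build $\K$ and $\K^\circ$ in alternation. At each stage we admit every point of the current cone that is consistent with the earlier decisions. Let $X_0=Y_0=\{0\}$, and for $k\ge1$ let
\[
X_k=\cone_{k-b}\cap\Kout\cap Y_{k-1}^\circ,\qquad Y_k=\cone_{k-a}\cap\Kin^\circ\cap X_k^\circ.
\]
These sets are compact and symmetric, and they contain $0$. Both sequences increase: $Y_{k-1}\subseteq X_{k-1}^\circ$ implies $X_{k-1}\subseteq X_k$, and $X_k\subseteq Y_{k-1}^\circ$ implies $Y_{k-1}\subseteq Y_k$.

Let $\K$ be the closed convex hull of $\Kin\cup\bigcup_kX_k$. Then $\Kin\subseteq\K\subseteq\Kout$. Moreover $Y_k\subseteq\K^\circ$ for every $k$, because $Y_k\subseteq\Kin^\circ$ and $Y_k\subseteq Y_l\subseteq X_l^\circ$ for all $l\ge k$.

We show by induction that $X_k$ and $Y_k$ are $k$-round. If $k<b$, then $X_k=\{0\}$. Otherwise let
\[
S_k=(\Kout^\circ)^{(k-b)}\cup Y_{k-1},
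\]
which is $k$-round by Observation \ref{obs:nested}. Since $\Kout=\{x:h_{\Kout^\circ}(x)\le1\}$, the stride of $\Kout^\circ$ gives
\begin{equation}\label{eq:X}
X_k=\{x\in\cone_{k-b}:h_{S_k}(x)\le1\}.
\end{equation}
Suppose $x\in X_k$, $x'\in\cone_k$ and $x'\sim_kx$. Then $x'\in\cone_{k-b}$ by Observation \ref{obs:nested}, and $h_{S_k}(x')=h_{S_k}(x)$ by Observation \ref{obs:answer}. So $x'\in X_k$, and $X_k$ is $k$-round.

Likewise $Y_k=\{0\}$ if $k<a$. Otherwise $S'_k=\Kin^{(k-a)}\cup X_k$ is $k$-round and
\begin{equation}\label{eq:Y}
Y_k=\{q\in\cone_{k-a}:h_{S'_k}(q)\le1\},
\end{equation}
so the same argument shows that $Y_k$ is $k$-round.

Now fix $j\ge0$. The set $S'_{j+a}$ is $(j+a)$-round and lies in $\K$. If $q\in\cone_j$ and $h_{S'_{j+a}}(q)\le1$, then $q\in Y_{j+a}\subseteq\K^\circ$ by \eqref{eq:Y}, that is, $h_\K(q)\le1$. By homogeneity, $h_\K=h_{S'_{j+a}}$ on $\cone_j$. So $\K$ has stride $a$.

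Similarly, $S_{j+b}$ is $(j+b)$-round and lies in $\K^\circ$. If $x\in\cone_j$ and $h_{S_{j+b}}(x)\le1$, then $x\in X_{j+b}\subseteq\K$ by \eqref{eq:X}, so $h_{\K^\circ}(x)\le1$. Hence $\K^\circ$ has stride $b$.
\end{proof}

\subsection{Lower bound for convex and strongly convex losses}

For $\eps\in(0,1/2]$ define
\[
H=\frac1{\eps\max\{\eps,\alpha\}}.
\]
In Section \ref{sec:upper}, $H$ will be the number of infeasible projections used to reach average regret $O(\eps)$. Each of them costs $O(\eps^{-2})$ calls to the LOO or $O(\kappa^2)$ calls to the SO. Our main theorem says that no algorithm can do better than to buy them at these prices.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge4$, $\alpha\in[0,1/4]$ and $\eps\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:budget}
\eps^2Q_L+\kappa^{-2}(Q_S+1)\le H/800.
\end{equation}
There is $n_0$, polynomial in $\kappa/\eps$, such that the following holds for all $n\ge n_0$ and $T\ge1$. Every algorithm with budget $(Q_L,Q_S)$ for the LOO and the polar oracle has expected regret at least $\eps T/500$ on some instance. The feasible set of this instance is the unit ball of a norm, and its losses are linear if $\alpha=0$.
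\end{theorem}

The proof rests on one more lemma, which constructs the body and the losses. We allow the accuracy to vary with the level because Section \ref{sec:paced} needs this.

\begin{lemma}\label{lem:body}
Let $\kappa\ge4$ and $\mu>0$. Let $a\ge1$ and $N\ge b\ge1$ be integers, and let $\frac12\ge\eps_0\ge\dots\ge\eps_N>0$. Suppose that $b=1$ or all the $\eps_i$ are equal, and that
\begin{equation}\label{eq:conditions}
a\mu\ge\eps_0^2,\qquad \frac1{\kappa^2}\le b\mu\le\frac2{\kappa^2},\qquad \max\{\alpha,\eps_j\}\,\mu\sum_{i=j}^{N-1}\eps_i^2\le\frac{\eps_j}{100}\quad(0\le j<N).
\end{equation}
Set $\nu=\eps_N/1000$, $\beta=(1+\nu)^{1/N}-1$ and $\tau=\beta/(2\kappa\sqrt N)$.

Then there is a body $\K$ with $\kappa^{-1}\B\subseteq\K\subseteq\B$, of stride $a$, whose polar has stride $b$. There are also a point $u^*\in\K$ and admissible losses $\phi_0,\dots,\phi_{N-b}$, linear if $\alpha=0$, such that $\phi_j$ is invariant under $\grp_j$ and
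\begin{equation}\label{eq:gap}
\phi_j(x)-\phi_j(u^*)\ge\eps_j\Big(\frac{\ind{x\in\cone_j}}{128}-\frac1{550}\Big)\qquad\text{for all }x\in\K.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The vectors.} The comparator will be a multiple of a vector $u$ that is spread thinly over all levels. Each vector $v_k$ imitates $u$ below level $k$, but has a large component in a fresh direction:
\[
u=\frac12\Big(e+\sqrt\mu\sum_{i=1}^N\eps_{i-1}p_i\Big),\qquad v_k=P_ku+\frac12w_k\quad(1\le k\le N,\ a\mid k).
\]
The last condition in \eqref{eq:conditions}, with $j=0$, gives $\mu\sum_{i<N}\eps_i^2\le1/100$. So these vectors lie in $\B$.

The losses are built from vectors $g_i$ that distinguish $u$ from all $v_k$ with $k\le i$. Let $g_0=\eps_0e$ and
\[
g_i=\frac{\eps_i}{\eps_{i-1}}\Big((1-\mu)g_{i-1}+\sqrt\mu\,p_i\Big)-\eps_i\ind{a\mid i}\,w_i\qquad(1\le i\le N).
\]
The constraints are built from the vectors
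\[
d_i=\frac1{\sqrt b}\sum_{s=i}^{i+b-1}\big(p_{s+1}-\sqrt\mu\,g_s\big)\qquad(0\le i\le N-b).
\]
Note that $\ell(g_i)=i$ and $\ell(d_i)=i+b$. Induction on $i$ gives the first two identities below. They imply that every $p_{s+1}-\sqrt\mu\,g_s$ is orthogonal to $u$ and to each $v_k$, which gives the third:
\begin{equation}\label{eq:products}
\ip{g_i}u=\frac{\eps_i}2,\qquad\ip{g_i}{v_k}=\frac{\eps_i}2\ind{i<k},\qquad\ip{d_i}u=\ip{d_i}{v_k}=0.
\end{equation}

For $l\le i$, the coefficients of $p_l$ and $w_l$ in $g_i$ have absolute value at most $\sqrt\mu(1-\mu)^{i-l}$ and $\eps_0(1-\mu)^{i-l}\ind{a\mid l}$, respectively. Hence
\[
\|g_i\|^2\le\eps_0^2+1+\eps_0^2\Big(1+\frac1{a\mu}\Big)\le4,\qquad\|d_i\|\le1+2\sqrt{b\mu}\le2,
\]
where we used $b\mu\le1/8$.

For $j\le i$ put $\lambda_{ji}=(1-\mu)^{i-j}\eps_i/\eps_j\in[0,1]$. The recursion gives the first identity below. The other two follow from it, since $b=1$ or the $\eps_i$ are equal:
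\begin{equation}\label{eq:truncate}
P_jg_i=\lambda_{ji}g_j,\qquad P_id_i=-\omega g_i,\qquad P_jd_i=\lambda_{ji}P_jd_j.
\end{equation}
Here $\omega=\sqrt{\mu/b}\sum_{s=0}^{b-1}(1-\mu)^s\ge\sqrt{b\mu}\,(1-b\mu)\ge1/(2\kappa)$.

\emph{The two bodies.} Put $\gamma_i=\frac12+\frac{\eps_i}{32}$. Taking all signs and all allowed indices, let
\[
\Ain=\{\pm u,\ \pm v_k\},\qquad
\Aout=\Big\{\pm2e,\quad\pm2e\pm\frac\kappa4d_i,\quad\frac{\pm e\pm g_i/16}{\gamma_i}\Big\}.
\]
In the notation of Lemma \ref{lem:hull}, define $\Kin=Z(\Ain,1/\kappa)$ and $\Kout=Z(\Aout,1)^\circ$.

We have $\Ain\subseteq\B$, and $\Aout\subseteq\kappa\B$ because $\kappa\ge4$. By \eqref{eq:products}, every inner product between $\Ain$ and $\Aout$ is at most $1$. Therefore
\[
\kappa^{-1}\B\subseteq\Kin\subseteq\Kout\subseteq\B.
\]

We check \eqref{eq:chain} for $\Ain$ with stride $a$. Let $v$ be $u$ or some $v_k$, with $\ell(v)>j+a$. Let $k'$ be the multiple of $a$ in $(j,j+a]$. Then $P_jv=P_ju=P_jv_{k'}$, as required.

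Next we check \eqref{eq:chain} for $\Aout$ with stride $b$. A vector of level greater than $j+b$ has index $i>j$. By \eqref{eq:truncate}, $P_j(\pm2e\pm\frac\kappa4d_i)$ is a convex combination of the vectors $P_j(\pm2e\pm\frac\kappa4d_j)$, and $\ell(d_j)=j+b$. For the last type of vector, with $\lambda=\lambda_{ji}$ and matching signs,
\[
P_j\Big(\pm e\pm\frac{g_i}{16}\Big)=\lambda\gamma_j\cdot\frac{\pm e\pm g_j/16}{\gamma_j}+\frac{1-\lambda}2\cdot(\pm2e).
\]
The two weights sum to $\frac12+\lambda\eps_j/32\le\gamma_i$. Since the convex hull in \eqref{eq:chain} contains $0$, dividing by $\gamma_i$ gives \eqref{eq:chain}.

In both applications of Lemma \ref{lem:hull} we have $D/r=\kappa$, so our choice of $\tau$ meets its hypothesis. Thus $\Kin$ has stride $a$ and $\Kout^\circ$ has stride $b$. Let $\K$ be the body given by Lemma \ref{lem:sandwich}.

\emph{The losses.} Let $u^*=u/(1+\nu)$, which lies in $\Kin$ because $\ell(u)=N$. Put $c_j=e+g_j/16$ and
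\[
\phi_j(x)=-\frac14\ip{c_j}x+\frac\alpha2\|x-P_ju^*\|^2.
\]
This loss is invariant under $\grp_j$. Its gradient on $\B$ has norm at most $\frac9{32}+2\alpha\le1$.

Let $x\in\K$. Since $x\in\Kout$, we have $\ip yx\le1+\nu$ for all $y\in\Aout$. In particular $\ip{c_j}x\le\gamma_j+\nu$. Suppose in addition that $x\in\cone_j$. By \eqref{eq:small} and \eqref{eq:truncate},
\[
|\ip{d_j}x|\ge\omega|\ip{g_j}x|-2\tau\sqrt N\ge\frac1\kappa\Big(\frac{|\ip{g_j}x|}2-\beta\Big).
\]
Using $\beta\le\nu$, we obtain the stronger bound
\[
\ip{c_j}x\le\ip ex+\frac\kappa8|\ip{d_j}x|+\frac\beta8\le\frac{1+\nu}2+\frac\beta8\le\frac12+\nu.
\]
On the other hand, $\ip{c_j}{u^*}=\gamma_j/(1+\nu)\ge\gamma_j-\nu$. Together these give
\[
\ip{c_j}{u^*-x}\ge\frac{\eps_j}{32}\ind{x\in\cone_j}-2\nu\qquad\text{for all }x\in\K.
\]
Finally, \eqref{eq:conditions} gives $\frac\alpha2\|u^*-P_ju^*\|^2\le\frac{\alpha\mu}8\sum_{i=j}^{N-1}\eps_i^2\le\eps_j/800$. Since $\nu/2\le\eps_j/2000$ and $\frac1{800}+\frac1{2000}\le\frac1{550}$, inequality \eqref{eq:gap} follows.
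\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\eps_i=\eps$ for all $i$, and
\[
\mu=\min\{\eps^2,\kappa^{-2}\},\quad a=\lceil\eps^2/\mu\rceil,\quad b=\lceil\kappa^{-2}/\mu\rceil,\quad N=b+\lfloor4(aQ_L+bQ_S)\rfloor.
\]
Then $\eps^2\le a\mu\le2\eps^2$ and $\kappa^{-2}\le b\mu\le2\kappa^{-2}$. By \eqref{eq:budget},
\[
N\mu\le8\big(\eps^2Q_L+\kappa^{-2}(Q_S+1)\big)\le H/100.
\]
So \eqref{eq:conditions} holds. Both $N$ and $1/\beta\le2N/\nu$ are bounded by polynomials in $\kappa/\eps$, and hence so is the right side of \eqref{eq:dim}.

Apply Lemma \ref{lem:frontier} to the body and losses of Lemma \ref{lem:body}, with $B_t=aQ_L+bQ_S$ for all $t$. The losses it needs exist because $\lfloor4B_T\rfloor=N-b$. Since $U^\top x_t\in\K$, inequality \eqref{eq:gap} gives
\[
\E\big[f_t(x_t)-f_t(Uu^*)\big]\ge\eps\Big(\frac1{256}-\frac1{550}\Big)\ge\frac\eps{500}
\]
for every $t$. Sum over $t$, and fix a value of $U$ for which the expected regret is at least its average. The resulting instance does not depend on the coins of the algorithm.
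\end{proof}

\section{Matching Algorithms via a Single Oracle}\label{sec:upper}

The algorithms in this section follow \cite{GK22}: they run gradient descent on blocks of rounds and compute infeasible projections. We tune them for arbitrary budgets. For strongly convex losses, blocks of growing length avoid the logarithmic factor in the $T^{2/3}$ bound of \cite{GK22}. That rate was already known without the factor \cite{KG21,WZ21}, and logarithmic regret through an SO is due to \cite{M22}.

\subsection{Close infeasible projections with either oracle}

Following \cite{GK22}, we call $y'$ an \emph{infeasible projection} of $y$ if $\|y'-z\|\le\|y-z\|$ for all $z\in\K$. The next lemma is a variant of the procedures in Sections 3.1 and 4.1 of that paper. Let $C_0=3200$.

\begin{lemma}\label{lem:project}
Let $\delta>0$, $x\in\K$ and $\|y-x\|\le14\delta$. One can compute $x'\in\K$ and an infeasible projection $y'$ of $y$ with $\|x'-y'\|\le\delta$, using either at most $C_0\delta^{-2}$ calls to the LOO or at most $C_0\kappa^2$ calls to the SO.
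\end{lemma}

\begin{proof}
If $\delta\ge1$, return $0$ and the projection of $y$ onto $\B$. Assume $\delta<1$.

\emph{With the SO.} Query $y/(1+\delta)$. If it is feasible, return $(y/(1+\delta),y)$. Otherwise we obtain a unit vector $g$ with $\ip gy\ge(1+\delta)h_\K(g)\ge h_\K(g)+\delta/\kappa$. Replace $y$ by $y-(\delta/\kappa)g$ and repeat. Each such step lowers $\|y-z\|^2$ by at least $\delta^2/\kappa^2$ for every $z\in\K$. Taking $z=x$ shows that there are at most $196\kappa^2$ steps.

\emph{With the LOO.} If $\|y-x\|\le\delta$, return $(x,y)$. Otherwise let $v$ maximize $\ip{y-x}\cdot$ over $\K$. If $2\ip{y-x}{v-x}\le\|y-x\|^2$, then $\|x-z\|\le\|y-z\|$ for all $z\in\K$, and we return $(x,x)$. If not, replace $x$ by $x+(\delta^2/8)(v-x)$ and repeat. Each such step lowers $\|y-x\|^2$ by at least $\delta^4/16$, so there are at most $3136\,\delta^{-2}$ steps.
\end{proof}

\subsection{Algorithms for arbitrary budgets}

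\begin{algorithm}[ht]
\KwData{block lengths $L_m$, step sizes $\eta_m$, tolerances $\delta_m$}
$\bar x_1\gets0$, $y_1\gets0$\;
\For{$m=1,2,\dots$}{
Play $\bar x_m$ for $L_m$ rounds, stopping after round $T$\;
Let $s_m$ be the sum of the subgradients at $\bar x_m$ of the losses in this block\;
Obtain $(\bar x_{m+1},y_{m+1})$ from Lemma \ref{lem:project} with input $(\bar x_m,\ y_m-\eta_ms_m)$ and tolerance $\delta_{m+1}$\;
}
\caption{Blocked gradient descent with infeasible projections}\label{alg:blocks}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/2]$, Algorithm \ref{alg:blocks} can be run with either $O(H\eps^{-2})$ calls to the LOO or $O(H\kappa^2)$ calls to the SO, with the following guarantee. If $\alpha\le\eps$, its adaptive regret is $O(\eps T+\sqrt T)$. If $\alpha>\eps$, its regret is $O(\eps T+(1+\ln T)/\alpha)$.
\end{theorem}

We use the following standard estimates, proved in the appendix. Let $M$ be the number of blocks, and put $t_m=L_1+\dots+L_m$.

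\begin{lemma}\label{lem:ogd}
In each of the following cases, every call to Lemma \ref{lem:project} meets its hypothesis.
\begin{enumerate}
\item If $L_m=L$, $\delta_m=\delta\le1$ and $\eta_m=\delta/L$, then the adaptive regret is at most $\frac32\delta T+9L/\delta$.
\item If $\alpha>0$, $L_m\le3t_m/m$, $\delta_m=1/(\alpha m)$ and $\eta_m=2/(\alpha t_m)$, then the regret is at most $\frac5\alpha\sum_{m=1}^ML_m/m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\alpha\le\eps$, use the first case with $\delta=\max\{\eps,T^{-1/2}\}$ and $L=\lceil\delta^2T\rceil\le2\delta^2T$. The adaptive regret is $O(\delta T)$. There are at most $T/L\le H$ infeasible projections, each with tolerance at least $\eps$.

If $\alpha>\eps$, use the second case with $L_m=\lceil2Tm/H^2\rceil$. Then $t_m\ge\max\{m,Tm^2/H^2\}$, which gives $L_m\le3t_m/m$ and $M\le\min\{T,\lceil H\rceil\}$. The regret is at most
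\[
\frac5\alpha\Big(\frac{2TM}{H^2}+1+\ln T\Big)=O\Big(\eps T+\frac{1+\ln T}\alpha\Big).
\]
There are at most $H$ infeasible projections, each with tolerance at least $1/(\alpha M)\ge\eps/2$. In both cases Lemma \ref{lem:project} bounds the number of calls.
\end{proof}

Let $\mathcal R_\alpha$ be the supremum over $n$ of the minimax expected regret of algorithms with budget $(Q_L,Q_S)$. We read $1/0$ as $\infty$.

\begin{corollary}\label{cor:minimax}
For all $\kappa\ge4$, $T\ge2$ and $Q_L,Q_S\ge0$, with absolute constants,
\begin{align*}
\mathcal R_0&=\Theta\Big(\sqrt T+T\min\big\{1,\ Q_L^{-1/4},\ \kappa Q_S^{-1/2}\big\}\Big),\\
\mathcal R_{1/4}&=\Theta\Big(\ln T+T\min\big\{1,\ Q_L^{-1/3},\ \kappa^2/Q_S\big\}\Big).
\end{align*}
The first formula also holds for adaptive regret, and for linear losses. Both hold whether the second oracle is an SO or the polar oracle.
\end{corollary}

\begin{proof}
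Let $\theta$ be the minimum in the formula under consideration. The choice $\eps=\theta/500$ satisfies \eqref{eq:budget}, so Theorem \ref{thm:lower} gives $\Omega(\theta T)$.

The remaining terms are classical. On the known set $\K=\B$, the minimax regret is $\Omega(\sqrt T)$ for linear losses \cite{ABRT08}, and $\Omega(\ln T)$ for the losses $\frac18\|x-z_t\|^2$ with $z_t\in\B$ \cite{TW00}. These bounds extend to randomized algorithms by replacing each play with its mean.

For the upper bounds, apply Theorem \ref{thm:upper} with $\eps=C\theta$ for a large constant $C$, using the oracle that attains the minimum. If $C\theta\ge1/4$, play the origin in every round instead.
\end{proof}

\section{A Gain from Both Oracles for Paced Algorithms}\label{sec:paced}

For strongly convex losses, the SO algorithm above spends calls early in the horizon. A paced algorithm, which may make at most $t$ calls in all before playing $x_t$, cannot do so. It then pays to use the LOO while the tolerance is coarse and to switch to the SO later.

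\begin{theorem}\label{thm:paced}
Let $\alpha=1/4$, $\kappa\ge4$ and $T\ge\kappa^3$. The dimension-free minimax expected regret of paced algorithms is
\begin{enumerate}
\item $\Theta(T^{2/3})$ with the LOO alone;
\item $\Theta(\kappa^2\ln(1+T/\kappa^2))$ with the SO alone;
\item $\Theta(\kappa^2\ln(1+T/\kappa^3))$ with both oracles.
\end{enumerate}
In particular, for large $\kappa$ and $T=\lceil\kappa^3(\ln\kappa)^{3/2}\rceil$, each oracle alone gives $\Theta(\kappa^2\ln T)$, while the two together give $\Theta(\kappa^2\ln\ln T)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $k=\lceil\kappa\rceil$. In the three cases, use the second part of Lemma \ref{lem:ogd} with
\[
L_m=C_0m^2,\qquad L_m=C_0k^2,\qquad L_m=C_0\min\{m,k\}^2,
\]
respectively. In each case $L_m/m^2$ is nonincreasing, so $t_m\ge mL_m/3$.

The tolerance after block $m$ is $4/(m+1)\ge1/m$. So the infeasible projection after block $m$ takes at most $L_m$ calls, where in the third case we use the LOO for $m\le k$ and the SO afterwards. Hence the algorithm is paced.

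The numbers of blocks are $O(T^{1/3})$, at most $1+T/\kappa^2$, and at most $k+T/\kappa^2$, respectively. Substituting them into $20\sum_{m\le M}L_m/m$ gives the three bounds.

\emph{Lower bounds.} The first follows from Corollary \ref{cor:minimax} with $Q_L=T$ and $Q_S=0$. For the second let $s=\kappa^2$ and $a=\lceil\kappa^2\rceil$. For the third let $s=\kappa^3$ and $a=1$. In both cases set
\[
b=1,\qquad\mu=\kappa^{-2},\qquad N=4T+1,\qquad\eps_i=\frac{\kappa^2}{50(i+s)}.
\]
Then $\eps_0\le1/50$ and $a\mu\ge\eps_0^2$. Since $\sum_{i\ge j}(i+s)^{-2}\le2/(j+s)$, we also have $\mu\sum_{i=j}^{N-1}\eps_i^2\le\eps_j/25$. Thus \eqref{eq:conditions} holds.

Every call that the algorithm is allowed to make has charge $1$, so Lemma \ref{lem:frontier} applies with $B_t=t$ and gives $F_t\le4t$. By \eqref{eq:gap}, the expected regret is at least
\[
\frac1{500}\sum_{t=1}^T\eps_{F_t}\ge\frac1{25000}\sum_{t=1}^T\frac{\kappa^2}{4t+s}\ge10^{-5}\kappa^2\ln\Big(1+\frac Ts\Big).\qedhere
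\]
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:ogd}}

We have $\|\bar x_m-y_m\|\le\delta_m$ and $\|s_m\|\le L_m$. So the two inputs to Lemma \ref{lem:project} are at distance at most $\delta_m+\eta_mL_m$. This equals $2\delta$ in the first case, and is at most $7\delta_m\le14\delta_{m+1}$ in the second.

For the analysis put $y_{M+1}=y_M-\eta_Ms_M$. In the second case, first replace $L_M$ by the actual length of the last block, and redefine $t_M$ and $\eta_M$ accordingly. This does not change the plays, preserves $L_M\le3t_M/M$, and can only lower the claimed bound.

Fix $z\in\K$ and write $D_m=\|y_m-z\|^2$. The infeasible projection property gives
\begin{equation}\label{eq:step}
\ip{s_m}{\bar x_m-z}\le\frac{D_m-D_{m+1}}{2\eta_m}+\frac{\eta_mL_m^2}2+L_m\delta_m.
\end{equation}

In the first case $D_m\le9$. An interval consists of consecutive full blocks and at most two partial blocks. The partial blocks contribute at most $4L$ to the regret. By convexity and \eqref{eq:step}, the full blocks contribute at most $9L/(2\delta)+\frac32\delta T$. Since $\delta\le1$, the bound follows.

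In the second case, strong convexity bounds the regret of block $m$ against $z$ by
\[
\ip{s_m}{\bar x_m-z}-\frac{\alpha L_m}2\|\bar x_m-z\|^2.
\]
We have $\|\bar x_m-z\|^2\ge D_m/2-\delta_m^2$, $\alpha\delta_m\le1$ and $\eta_mL_m\le6\delta_m$. With \eqref{eq:step}, the regret of the block is therefore at most
\[
\frac\alpha4\big(t_{m-1}D_m-t_mD_{m+1}\big)+\frac92L_m\delta_m.
\]
Summing over $m$, with $t_0=0$, completes the proof. \qed

\section{Proofs of the Observations}

\begin{proof}[Proof of Observation \ref{obs:nested}]
If $j<0$, then $x=x'=0$. Otherwise, $x'$ satisfies \eqref{eq:cone} for $i>k$ because $x'\in\cone_k$. For $j<i\le k$, both sides of \eqref{eq:cone} are determined by $P_kx$ and $\|x\|$, so $x'$ inherits the inequality from $x$. The last claim follows because $\cone_j\subseteq\cone_k$ and $x'\sim_kx$ implies $x'\sim_jx$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:answer}]
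Let $\hat X=\{Vx:V\in\grp_k,\ x\in X\}$. This set is compact, and $\hat X\cap\cone_k=X$ because $X$ is $k$-round. Let $\Phi(q)$ be the maximizer of $\ip q\cdot$ over $\conv\hat X$ that has least norm. It is unique, so $\Phi$ commutes with $\grp_k$. The map is Borel, since $\Phi(q)$ is the limit as $s\to\infty$ of the projection of $sq$ onto $\conv\hat X$.

Let $q\in\cone_k$. We show that $\Phi(q)\in\conv X$.

Suppose first that $q\ne P_kq$. If $x$ maximizes $\ip q\cdot$ over $\hat X$, then $x-P_kx$ is a nonnegative multiple of $q-P_kq$, since otherwise an element of $\grp_k$ would improve it. Hence $x\in\hat X\cap\cone_k=X$. The point $\Phi(q)$ is a convex combination of such maximizers.

Suppose now that $q=P_kq$. The reflection $2P_k-I$ belongs to $\grp_k$ and fixes $q$, so it fixes $\Phi(q)$. Thus $\Phi(q)\in P_k\conv\hat X=P_k\conv X$. The reflection preserves $\cone_k$, and hence $X$, so $P_k\conv X\subseteq\conv X$.

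In both cases $h_X(q)\le h_{\hat X}(q)=\ip q{\Phi(q)}\le h_X(q)$. The last claim holds because $h_{\hat X}$ is invariant under $\grp_k$.
\end{proof}

\end{document}
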